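\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aux}{\mathsf{aux}}
\newcommand{\score}{\mathsf{Score}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\vspace{1ex}\noindent\textbf{#1}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Robust De-anonymization of Arbitrary Releases\\
(Why No Sanitizer of Sparse Data Beats Sampling)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the trade-off between utility and de-anonymization over
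\emph{all} methods of sanitizing a sparse random database of purchase or
viewing histories. Suppose that a release keeps a fraction $U$ of the
information that the raw data carry about item-to-item associations. Then
an adversary who knows logarithmically many of a person's items can
predict the rest of the record, removing on average a fraction $U-o(1)$ of
the squared error. Publishing a random $U$-fraction of the raw records
exposes only a fraction $U+o(1)$, so the trade-off is exact. If each pair
of items has $O(1)$ expected common owners, the attack runs in polynomial
time and needs only the release's estimate of the associations.

For a uniform catalog, the result holds as long as the entropy of the
database is small compared with the number of item pairs. Well above this
threshold, Gaussian noise keeps almost all utility and exposes almost
nothing. For a Zipf catalog, the head can be sanitized and the tail cannot.
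\end{abstract}

\section{Introduction}

Purchase and viewing histories are valuable largely because they show
which items go together. They are also easy to de-anonymize. Narayanan and
Shmatikov~\cite{NS} showed that a handful of known movies singles out a
subscriber in the Netflix Prize dataset and reveals everything else that
the subscriber rated. The cause is sparsity: each person touches a small
part of a large catalog, and different people touch different parts.

Their attack looks for the target among the published rows. A publisher
may therefore hope to escape it by publishing no recognizable rows. He can
merge records, cut them into pieces, add decoys, generate synthetic data,
or release only a covariance matrix or a trained model. Narayanan and
Shmatikov expected sanitization to fail, and conjectured that a
perturbation strong enough to stop the attack would ruin the data for
collaborative filtering.

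Existing theory does not settle the matter. Theorems about de-anonymization
assume that the release contains a noisy copy of each row. The standard
attacks that work against all mechanisms assume an adversary who already
knows the target's entire record, or nearly the entire database. This
leaves room for a clever sanitizer that keeps the data useful and defeats
an adversary who knows only a few items.

\head{Our contributions.}
We show that for sparse data there is no such sanitizer, and we find how
sparse the data must be. The \emph{utility} of a release is the fraction
that it preserves of the item-to-item associations left unexplained by a
background model of tastes. The \emph{exposure} is the fraction of an
average person's record that the adversary can predict
(section~\ref{sec:model}). Both are measured in squared error, and our
main result is
\[
\text{exposure}\ \ge\ \text{utility}-o(1)\qquad\text{for every sanitizer.}
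\]
Random sampling attains equality. Thus no combination of generalization,
perturbation and synthesis is asymptotically better than choosing some
people at random and publishing their records in full.

Our first contribution is a polynomial-time attack that achieves this bound
(Theorem~\ref{thm:fast}). Let $s$ be the expected length of the shortest
record, let $\sigma^2$ bound the expected number of people who own any
given pair of items, and let $L$ be logarithmic in the size of the
database. The attack works when $s\gg(1+\sigma^2)L$, and uses
$O((1+\sigma^2)L)$ known items. It is an item-based recommender preceded by
one convex projection. It needs no record of anyone else and no knowledge
of the sanitizer. The guarantee holds for each item separately: if the
release describes what the owners of an item tend to buy, it reveals, to
the same accuracy, who they are.

Our second contribution shows that $O(L)$ known items suffice however large
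$\sigma^2$ is, provided that $s\gg(\sigma^2+L^2)L$ and the adversary has
unlimited time (Theorem~\ref{thm:log}). The proof turns an arbitrary
release back into a table of records, against which a nearest-neighbor
attack in the style of~\cite{NS} succeeds.

Our third contribution is a pair of converses (section~\ref{sec:converse}).
One shows that the trade-off cannot be improved. The other shows that the
condition $s\gg\sigma^2L$ has the right order. With $N$ people and $M$
equally popular items, sanitization becomes possible when $Ns\ln(M/s)$,
the entropy of the database, passes $M^2$ (section~\ref{sec:case}).

These results prove a precise form of the conjecture in a probabilistic
model: entries are Boolean, and independent given each person's arbitrary
taste profile. They do not say that population-wide structure, such as
genres, is unsafe to publish. They locate the threshold only up to a
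constant factor.

\section{Related work}

The algorithm of~\cite{NS} was analyzed further in~\cite{DSS}, and the
theory of database alignment gives sharp conditions for matching two
correlated tables~\cite{CMK,BE}. There the sanitizer acts row by row, or by
a specified random process. Generalization and suppression are known to
perform poorly on high-dimensional data~\cite{Agg,BS}, but these results
concern particular families of sanitizers. Calandrino \emph{et
al.}~\cite{CKNFS} inferred purchases from changes in the output of deployed
recommenders. McSherry and Mironov~\cite{MM} released a noisy item
covariance matrix with differential privacy; the sanitizer of
Theorem~\ref{thm:noise} is a variant of theirs.

The closest results for arbitrary mechanisms are of two kinds.
Reconstruction attacks~\cite{DN,KRSU} recover a secret column from accurate
statistics. For pairwise statistics, Kasiviswanathan \emph{et
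al.}~\cite{KRSU} assume that the adversary knows all the other columns.
Tracing attacks~\cite{Homer,BUV,DSSUV} start from the target's complete
record and learn one bit, its membership. Our score is a tracing statistic,
applied to the owners of each item in turn. However, the adversary sees
only a few items of the target, and the people who must be told apart from
the owners are themselves in the database, where the sanitizer can frame
them. Bounding the amount of framing is what yields the exact trade-off.

In learning theory, Brown \emph{et al.}~\cite{BBFST} and Feldman \emph{et
al.}~\cite{FKL} give tasks on which every accurate model has large mutual
information with its training data. Levi and Dagan~\cite{LD} relate
reconstruction attacks on learners to membership inference. Reconstruction
thresholds are known for random-features regression~\cite{IBTM} and under
differential privacy~\cite{CBM}. Recovering random sets from their
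co-occurrence graph has been studied when the graph is exact or
independently corrupted~\cite{BGPY,GLX}. In our setting the corruption is
chosen with knowledge of the data and may destroy all but a small constant
fraction of the signal.

Several of our tools are borrowed. Recalling a sparse pattern from a
fragment and a co-occurrence matrix is the idea of associative
memory~\cite{WBL}, whose capacity has the same order as our
threshold~\cite{TF}. Lemma~\ref{lem:frame} resembles restricted norm bounds
for random matrices~\cite{Bou}; we prove it with a potential function from
online gradient descent~\cite{Zin}. Comparing the truth with a posterior
sample is standard in Bayesian inference~\cite{ZK}, and Hopkins and
Steurer~\cite{HS} recover components from a tensor that has only constant
correlation with their sum.

\section{Model}
\label{sec:model}

\head{Database.}
The database $D$ is an $N\times M$ Boolean matrix. Its row $x_i$ is the
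record of person $i$, which we identify with a set of items. Person $i$ has
a fixed \emph{profile} $q_i\in[0,1]^M$, and the entries of $D$ are
independent with $\Pr[x_{ia}=1]=q_{ia}$. Profiles are arbitrary, so
popularity may be long-tailed and items may be correlated across the
population. Write $s_i=\sum_aq_{ia}$ and $s=\min_is_i$. We assume that
every item has at least one expected owner. The $M$ items may be part of a
larger catalog, such as everything except the bestsellers. The remaining
columns then count as random coins of the sanitizer.

Public knowledge of the population consists of $K$ \emph{topics}. These are
probability distributions $\pi$ on the items, with entries at most $1/s$,
whose convex hull contains every $q_i/s_i$. This does not restrict the
profiles, since the vectors $q_i/s_i$ themselves qualify. If everyone has
the same profile, the only topic is the popularity distribution.

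\head{Sparsity.}
We measure sparsity by two numbers:
\[
p=\max_{i,a}q_{ia},\qquad \sigma^2=\max_{j\ne a}\sum_iq_{ij}q_{ia}.
\]
For example, if all $q_{ia}=s/M$, then $\sigma^2=Ns^2/M^2$.

\head{Sanitization and utility.}
A \emph{sanitizer} is any randomized map from $D$ to a release $O$. It may
depend on the profiles and use unlimited time. Let $z_i=x_i-q_i$, and
define the \emph{association matrix}
\[
\Delta_{ja}=\sum_iz_{ij}z_{ia}\quad(j\ne a),\qquad\Delta_{jj}=0 .
\]
This is the item covariance after baseline effects have been removed, the
usual input to neighborhood methods of collaborative
filtering~\cite{BK,MM}. We write $\Delta_j$ for its $j$th row. All norms
are Euclidean or Frobenius.

\begin{definition}[Utility]
An estimate is a matrix $Y$ computed from the release. Its errors are
\[
\err_j(Y)=\frac{\E\|Y_j-\Delta_j\|^2}{\E\|\Delta_j\|^2},\qquad
\err(Y)=\frac{\E\|Y-\Delta\|^2}{\E\|\Delta\|^2}.
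\]
The utility of the sanitizer is
$U=1-\min_Y\err(Y)=\E\|\E[\Delta\mid O]\|^2/\E\|\Delta\|^2$.
\end{definition}

The raw data have utility 1, and an empty release has utility 0. Two
short calculations explain the definition.

First, $U$ is a statistical efficiency. Introduce associations between
items by tilting the law of each record by
$\exp(\sum_{j<a}\theta_{ja}z_{ij}z_{ia})$. At $\theta=0$, the gradient of
the log-likelihood is $(\Delta_{ja})_{j<a}$ for the database, and its
conditional expectation given $O$ for the release. Hence $U$ is the
fraction of the trace of the Fisher information that survives sanitization.

Second, $U$ measures predictive value when future customers resemble past
ones. Let a new customer choose $i$ uniformly, copy each entry of $x_i$
with probability $f>0$, and draw the other entries afresh from $q_i$. His
residual $z_0$ satisfies $\E[z_{0j}z_{0a}\mid D]=f^2\Delta_{ja}/N$ for
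$j\neq a$. So, however small $f$ is, the release reduces the squared error
in predicting these products by exactly $U$ times as much as the raw data
do.

\head{Adversary model.}
As in~\cite{NS}, the adversary knows a few random items of his target.
Formally, $\aux_i$ is a list of $m$ independent uniform draws from $x_i$,
hidden from the sanitizer. (If $x_i$ is empty, so is the list, and our
algorithms output 0.) From the release and $\aux_i$, he computes a guess
$\hat x_i\in\R^M$. A \emph{non-member} is an additional, independent person
whose profile satisfies the same assumptions as the $q_i$.

\head{Privacy breach: formal definition.}
Person $i$ contributes about $s_i^2$ to $\E\|\Delta\|^2$, so we weight his
squared error by $s_i$. Put $W_j=\sum_is_iq_{ij}$.

\begin{definition}[Exposure]
The losses of an adversary on item $j$ and on the whole catalog are
\[
\loss_j=\frac{\sum_is_i\,\E(\hat x_{ij}-x_{ij})^2}{W_j},\qquad
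\loss=\frac{\sum_is_i\,\E\|\hat x_i-x_i\|^2}{\sum_is_i^2}.
\]
The exposure that he achieves is $1-\loss$.
\end{definition}

The guess $\hat x_i=0$ has exposure 0. Without the release, no adversary
exceeds $p+m/s$, even if he knows the target's profile
(Theorem~\ref{thm:sample}). At the other end, rounding $\hat x_i$ at $1/2$
makes at most $4\|\hat x_i-x_i\|^2$ mistakes. Exposure near 1 therefore
means that most records are recovered almost completely, which is
de-anonymization in the sense of~\cite{NS}.

\section{De-anonymization algorithms}

Fix $0<\epsilon\le1/2$ and set
\[
\alpha=\frac1{\lceil30/\epsilon\rceil},\qquad
b=\frac{\sqrt{1+\sigma^2}}{\alpha},\qquad L=\ln\frac{NMK}{\epsilon}.
\]
Throughout, $C$ is a sufficiently large absolute constant. Both of our
algorithms have three steps: replace the release by an object that
resembles honest data, score that object against $\aux$, and discard low
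scores.

\head{Algorithm 1A.}
The input is an estimate $Y$. Let $\Gamma=\{0,\alpha,2\alpha,\dots,1\}$ and
\[
\W=\{w\in\R^M:\ |w_a|\le b\text{ for all }a,\quad
|\ip w\pi|\le\alpha\text{ for all topics }\pi\}.
\]
For each item $j$:
\begin{itemize}
\item Compute the projection $w^j$ of $Y_j$ onto $\W_j=\{w\in\W:w_j=0\}$.
\item Compute $\score_j(\aux)=\frac1m\sum_{a\in\aux}w^j_a$.
\item Let $\hat x_j$ be the largest element of $\Gamma$ that is at most
$\score_j(\aux)-5\alpha$, or 0 if there is none.
\end{itemize}
The projection is a convex quadratic program, so the algorithm runs in
polynomial time.

\head{Algorithm 1B.}
The input is the release itself. The adversary knows the sanitizer and the
list of profiles, but not which profile is the target's.
\begin{itemize}
\item Draw a surrogate database $D'=(y_1,\dots,y_N)$ from the conditional
law of $D$ given $O$.
\item Let $\hat f_k$ be the fraction of the entries of $\aux$ that lie in
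$y_k$.
\item Output $\sum_{k:\hat f_k\ge2\alpha}\hat f_ky_k$, with coordinates
above 1 reduced to 1.
\end{itemize}

\subsection{Analysis: the polynomial-time attack}

\begin{theorem}\label{thm:fast}
Suppose that
\[
p\le\frac{\epsilon^2}{C},\qquad s\ge\frac{C(1+\sigma^2)L}{\epsilon^5},\qquad
m\ge\frac{C(1+\sigma^2)L}{\epsilon^4}.
\]
For every sanitizer and every estimate $Y$, Algorithm 1A satisfies
\[
\loss_j\le\err_j(Y)+\epsilon\quad\text{for each $j$ with }\err_j(Y)\le1.
\]
If $\err(Y)\le1$, its exposure is at least $1-\err(Y)-\epsilon$. For the
best estimate this is $U-\epsilon$. On a non-member, the algorithm outputs
0 with probability at least $1-\epsilon$.
\end{theorem}

{\bf Proof.}
Put $\delta=\alpha^2/(8N^2M)$. The hypotheses give $p\le\alpha^2$. They also
make $\alpha^3s/b^2$ and $\alpha^2m/b^2$ larger than any desired constant
multiple of $L$, which is how we bound each failure probability below by
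$\delta$. Note that $W_j\ge1$ and
\[
\E\|\Delta_j\|^2=\sum_i\sum_{a\ne j}q_{ij}(1-q_{ij})\,q_{ia}(1-q_{ia})\le W_j .
\]
Since $e^u\le1+u+u^2$ for $u\le1$, every fixed $w\in[-b,b]^M$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{\lambda\ip w{z_i}}\le e^{\lambda^2b^2s_i}\quad(|\lambda|\le1/b),
\qquad
\Pr\big[|\ip w{z_i}|>\alpha s_i\big]\le2e^{-\alpha^2s/(4b^2)} .
\end{equation}

The vector $w^j$ is not fixed. The sanitizer chooses it after seeing the
data, and may try to hide the owners of $j$ by giving high scores to many
other people. The first lemma says that he must pay for each such person
separately, as if the records were orthogonal.

\begin{lemma}\label{lem:frame}
With probability at least $1-\delta$, for all $w\in\W$ and all
$c\in\Gamma^N$,
\[
\|w\|^2\ \ge\ \sum_i\Big(2c_i\ip w{z_i}-c_i^2\|z_i\|^2-2\alpha s_ic_i\Big).
\]
\end{lemma}

To prove this, let $\Phi(v)=\max_{w\in\W}(2\ip wv-\|w\|^2)$. The maximum is
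attained at the projection $P(v)$ of $v$ onto $\W$, and $\Phi(0)=0$. For
$w\in\W$ and any $u$, convexity of $\W$ and Cauchy--Schwarz give
\begin{align*}
2\ip wv-\|w\|^2&\le\Phi(v)-\|w-P(v)\|^2,\\
2\ip wu&\le2\ip{P(v)}u+\|w-P(v)\|^2+\|u\|^2 .
\end{align*}
Adding these yields $\Phi(v+u)\le\Phi(v)+2\ip{P(v)}u+\|u\|^2$. Now fix
$c\ne0$ and put $v_i=\sum_{l\le i}c_lz_l$. By induction,
\[
\Phi(v_N)\le\sum_ic_i^2\|z_i\|^2+2Z_c,\qquad
Z_c=\sum_ic_i\ip{P(v_{i-1})}{z_i}.
\]
The vector $P(v_{i-1})$ lies in $[-b,b]^M$ and is independent of $z_i$.
Apply~\eqref{eq:mgf} to one record at a time, with
$\lambda=\alpha/(2b^2)$. Since $c_i^2\le c_i$, we get
$\E e^{\lambda Z_c}\le\exp(\frac{\lambda\alpha}2\sum_is_ic_i)$. If $c$ has
$k$ nonzero entries, then $\sum_is_ic_i\ge k\alpha s$, and so
\[
\Pr\Big[Z_c>\alpha\sum_is_ic_i\Big]\le e^{-k\alpha^3s/(4b^2)} .
\]
At most $(N/\alpha)^k$ vectors $c$ have $k$ nonzero entries. The sum of
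these probabilities over all $c\neq0$ is therefore at most $\delta$.
Finally, $2\ip w{v_N}-\|w\|^2\le\Phi(v_N)$ for every $w\in\W$, which proves
Lemma~\ref{lem:frame}.

The second lemma says that the projection step loses little.

\begin{lemma}\label{lem:near}
For every $j$, $\E\,\dist(\Delta_j,\W_j)^2\le\alpha^2W_j$.
\end{lemma}

Let $\mathcal F$ denote column $j$ of $D$. Given $\mathcal F$, the entries
$\Delta_{ja}$, $a\ne j$, are independent and have mean zero. Let $T_a$ be
$\Delta_{ja}$ clipped to $[-b/2,b/2]$, and set
$w^\circ_a=T_a-\E[T_a\mid\mathcal F]$ and $w_j^\circ=0$. Then
$|w_a^\circ|\le b$. Write $V=\E\Delta_{ja}^2\le\sigma^2$. As a sum of
independent centered variables bounded by 1, $\Delta_{ja}$ has fourth
moment at most $V+3V^2$. Using $(|u|-b/2)_+\le u^2/(2b)$, we obtain
\[
\E(\Delta_{ja}-w_a^\circ)^2\le\E(\Delta_{ja}-T_a)^2
\le\frac{V+3V^2}{4b^2}\le\frac34\alpha^2V .
\]
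Every topic has $\sum_a\pi_a^2\le1/s$. By Hoeffding's inequality given
$\mathcal F$, the probability that $w^\circ\notin\W_j$ is at most
$2Ke^{-2\alpha^2s/b^2}\le\delta$. In that case we use $0\in\W_j$ and
$\|\Delta_j\|^2\le N^2M$. Altogether,
$\E\,\dist(\Delta_j,\W_j)^2\le\frac34\alpha^2W_j+\delta N^2M$, which proves
Lemma~\ref{lem:near}.

We return to the theorem. Let $G$ be the event that the conclusion of
Lemma~\ref{lem:frame} holds and that, for all $i$ and $j$,
\[
\big||x_i|-s_i\big|\le\frac{\alpha s_i}b,\qquad
\Big|\score_j(\aux_i)-\frac{\ip{w^j}{x_i}}{|x_i|}\Big|\le\alpha .
\]
The first condition follows from~\eqref{eq:mgf} with $w=b\one$. The second
follows from Hoeffding's inequality given $D$ and $Y$. Thus $G$ fails with
probability at most $3\delta$.

Fix $j$, and abbreviate $w=w^j$, $t_i=x_{ij}$, $c_i=\hat x_{ij}$ and
$u_i=\ip w{z_i}/s_i$. On $G$, replacing $|x_i|$ by $s_i$ changes
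$\ip w{x_i}/|x_i|$ by at most $\alpha$. The topic constraints give
$|\ip w{q_i}|\le\alpha s_i$. Hence
\begin{equation}\label{eq:score}
|\score_j(\aux_i)-u_i|\le3\alpha .
\end{equation}
Also $\|z_i\|^2\le|x_i|+ps_i\le(1+2\alpha)s_i$. Applied to the algorithm's
own outputs $c_i$, Lemma~\ref{lem:frame} therefore gives
\[
\|w\|^2\ge\sum_is_i\,(2c_iu_i-c_i^2-4\alpha c_i).
\]
Let $R$ be $\sum_it_iz_i$ with its $j$th coordinate set to zero. Since
$w_j=0$, we have $\ip wR=\sum_is_it_iu_i$. Using $t_i^2=t_i$,
\[
\|w-R\|^2-\|R\|^2+\sum_is_it_i\ \ge\ \sum_is_i\big((c_i-t_i)^2+e_i\big),
\qquad e_i=2(c_i-t_i)(u_i-c_i)-4\alpha c_i .
\]
By~\eqref{eq:score} and the rounding rule, $c_i>0$ implies
$u_i-c_i\ge2\alpha$, and $c_i<1$ implies $u_i-c_i\le9\alpha$. It follows
that $e_i\ge0$ when $t_i=0$, and $e_i\ge-22\alpha$ when $t_i=1$. So on $G$,
\begin{equation}\label{eq:main}
\sum_is_i(c_i-t_i)^2\le\|w-R\|^2-\|R\|^2+(1+22\alpha)\sum_is_it_i .
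\end{equation}

Off $G$, the left side exceeds the right by at most $2N^2M$, which costs at
most $\alpha W_j$ in expectation. Moreover $\E\sum_is_it_i=W_j$ and
\[
\E\|R\|^2=\sum_iq_{ij}\sum_{a\ne j}q_{ia}(1-q_{ia})\ge(1-2\alpha)W_j .
\]
Taking expectations in~\eqref{eq:main} gives
$W_j\,\loss_j\le\E\|w-R\|^2+25\alpha W_j$.

Projection onto a convex set does not increase distances, so
\[
\|w-R\|\le\|Y_j-\Delta_j\|+\dist(\Delta_j,\W_j)+\|\Delta_j-R\| .
\]
The last term has mean square at most
$\sum_iq_{ij}^2s_i\le\alpha^2W_j$. By Lemma~\ref{lem:near} and Minkowski's
inequality,
$\E\|w-R\|^2\le\big((\E\|Y_j-\Delta_j\|^2)^{1/2}+2\alpha W_j^{1/2}\big)^2$.
We conclude that
\[
W_j\,\loss_j\le(1+2\alpha)\,\E\|Y_j-\Delta_j\|^2+28\alpha W_j .
\]
Since $\E\|\Delta_j\|^2\le W_j$ and $30\alpha\le\epsilon$, this proves the
claim for item $j$. Summing over $j$, and using
$\sum_jW_j=\sum_is_i^2$, proves the claim about exposure.

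A non-member is independent of all the $w^j$. By~\eqref{eq:mgf} and the
argument for~\eqref{eq:score}, with probability at least $1-\epsilon$ all
of his scores are at most $4\alpha$, and the output is 0. \qed

\vspace{1ex}
The attack tolerates mistakes in the background knowledge. Suppose that
each entry of $\aux_i$ is genuine only with a known probability $\rho>0$,
and is otherwise drawn from $q_i/s_i$. Tighten the topic constraints to
$\rho\alpha$ and divide the score by $\rho$. The topics then contribute at
most $\rho\alpha+(1-\rho)\alpha=\alpha$ to~\eqref{eq:score}. The proof goes
through once the lower bounds on $s$ and $m$ are multiplied by $\rho^{-2}$.

\subsection{Analysis: logarithmic background knowledge}

Algorithm 1A needs more known items as $\sigma^2$ grows. A publisher might
hope that this is unavoidable. The next theorem shows that it is not, for
an adversary with unlimited time. Topics play no role in it, and we may put
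$K=1$ in the definition of $L$.

\begin{theorem}\label{thm:log}
Suppose that $s_i=s$ for all $i$ and that
\[
p\le\frac{\epsilon^2}{CL^2},\qquad
s\ge\frac{C(\sigma^2+L^2)L}{\epsilon^2},\qquad m\ge\frac{CL}{\epsilon^2}.
\]
Against every sanitizer of utility $U$, Algorithm 1B achieves exposure at
least $U-\epsilon$. On a non-member, it outputs 0 with probability at least
$1-\epsilon$.
\end{theorem}

{\bf Proof.}
For a set of items $y$, let $F(y)=\sum_{j,a\in y}\Delta_{ja}$. We show that
the surrogate records have large $F$ on average, and that a set can have
large $F$ only by overlapping real records.

The databases $D$ and $D'$ have the same law and are independent given $O$.
Let $z'_k=y_k-q_k$, and let $\Delta'$ be the association matrix of $D'$.
Then
\[
\E\ip\Delta{\Delta'}=\E\|\E[\Delta\mid O]\|^2=U\,\E\|\Delta\|^2,
\qquad(1-3p)Ns^2\le\E\|\Delta\|^2\le Ns^2 .
\]
Put $H=\sum_kq_k(z'_k)^{\top}$, so that $\E\|H\|^2\le Ns^2p$. The matrix
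$\Delta$ is symmetric, with zero diagonal and mean zero. Expanding
$y_k=q_k+z_k'$ gives
$\E\sum_kF(y_k)=\E\ip\Delta{\Delta'}+2\,\E\ip\Delta H$. By Cauchy--Schwarz
and $p\le\alpha^2$,
\begin{equation}\label{eq:replica}
\E\sum_kF(y_k)\ge(U-5\alpha)Ns^2 .
\end{equation}

\begin{lemma}\label{lem:dense}
Let $\tau=\alpha s/(16L)$. With probability at least $1-e^{-sL}$, every set
$y$ with $|y|\le2s$ satisfies
\[
F(y)\le\sum_{i:\,|x_i\cap y|\ge\tau}|x_i\cap y|^2+\alpha s^2 .
\]
\end{lemma}

Fix $y$. Put $t_i=|x_i\cap y|$, $\mu_i=\E t_i\le2sp$, $d_i=t_i-\mu_i$ and
$Q_i=d_i^2-\sum_{a\in y}z_{ia}^2$. Then $F(y)=\sum_iQ_i$, the $Q_i$ are
independent with mean zero, and
\[
\sum_i\E Q_i^2=2\sum_{j\ne a\in y}\E\Delta_{ja}^2\le8s^2\sigma^2 .
\]
The hypotheses give $\tau\ge\max(4,4\mu_i)$. Thus $t_i\ge\tau$ implies
$0\le Q_i\le t_i^2$, because then $3t_i/4\le d_i\le t_i$ and
$\sum_{a\in y}z_{ia}^2\le2t_i$. It remains to bound the sum of the
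variables $G_i=Q_i\one\{t_i<\tau\}$.

Let $\beta=1/(4\tau)=4L/(\alpha s)$. We have pointwise
\[
e^{\beta G_i}\le1+\beta Q_i+\beta^2Q_i^2
+e^{\beta d_i^2}\one\{\beta^{-1/2}<|d_i|\le\tau\}.
\]
Indeed, if $t_i\ge\tau$, the left side is 1 and $Q_i\ge0$. If $t_i<\tau$
and $\beta Q_i\le1$, use $e^u\le1+u+u^2$. In the remaining case,
$1<\beta Q_i\le\beta d_i^2$ and $|d_i|\le\tau$.

Bernstein's inequality gives $\Pr[|d_i|\ge u]\le2e^{-\psi(u)}$, where
$\psi(u)=u^2/(2\mu_i+u)$ is increasing. For $u\le\tau$ we have
$\psi(u)\ge u^2/(2\tau)=2\beta u^2$. The hypotheses make both $\beta\mu_i$
and $\beta^{1/2}$ at most $1/(30L)$, so $\psi(u)\ge10L$ for
$u\ge\beta^{-1/2}$. Each of the at most $M+1$ values of $t_i$ therefore
contributes at most $2e^{-5L}$ to the expectation of the last term above,
for a total of at most $1/N$. Consequently
\[
\ln\E e^{\beta\sum_iG_i}\le8\beta^2s^2\sigma^2+1
=\frac{128L^2\sigma^2}{\alpha^2}+1\le sL .
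\]
Since $\beta\alpha s^2=4sL$, the probability that $\sum_iG_i>\alpha s^2$ is
at most $e^{-3sL}$. There are at most $(M+1)^{2s}\le e^{2sL}$ sets $y$, and
a union bound proves Lemma~\ref{lem:dense}.

Let $\omega=C_1(sp+L)$ for a large absolute constant $C_1$, chosen before
$C$. Let $\hat f_{ik}$ be the score of $y_k$ against $\aux_i$, and let
$f_{ik}=|x_i\cap y_k|/s$. By Lemma~\ref{lem:dense} and the Chernoff and
Hoeffding bounds, the following hold together with probability at least
$1-\alpha/(2NM^2)$:
\begin{itemize}
\item the conclusion of Lemma~\ref{lem:dense};
\item every record of $D$ and of $D'$ has size between $(1-\alpha/2)s$ and
$(1+\alpha/2)s$;
\item within each of $D$ and $D'$, two different records share at most
$\omega$ items;
\item $|\hat f_{ik}-f_{ik}|\le\alpha$ for all $i$ and $k$.
\end{itemize}
Assume this event, and put $n=\lceil4s/\tau\rceil\le65L/\alpha$. The
hypotheses give $n^2\omega\le2s$ and $36\omega\le\alpha s$. By
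inclusion--exclusion, the overlaps of a set $y$ of size at most $2s$ with
any $n$ or fewer records of one database sum to at most
$|y|+n^2\omega/2\le3s$. As $n\tau>3s$, fewer than $n$ of the overlaps can
reach $\tau$. So, in either database,
\begin{equation}\label{eq:bonf}
\text{the overlaps with $y$ that are at least $\tau$ sum to at most }3s .
\end{equation}
In particular, overlaps between $\tau$ and $3\alpha s$ contribute at most
$9\alpha s^2$ to the bound in Lemma~\ref{lem:dense}. Hence
\begin{equation}\label{eq:upper}
\sum_kF(y_k)\le s^2\sum_{i,k:\,f_{ik}\ge3\alpha}f_{ik}^2+10\alpha Ns^2 .
\end{equation}

Now fix a target $i$ and let $S=\{k:\hat f_{ik}\ge2\alpha\}$. This set
contains every $k$ with $f_{ik}\ge3\alpha$, and only $k$ with
$f_{ik}\ge\alpha$. Applying~\eqref{eq:bonf} to $D'$ and $y=x_i$ gives
$|S|\le3/\alpha$ and $\sum_{k\in S}\hat f_{ik}\le6$. The vector
$v=\sum_{k\in S}\hat f_{ik}y_k$ therefore satisfies
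\[
\|v\|^2\le(1+\alpha)s\sum_{k\in S}\hat f_{ik}^2+36\omega
\le s\sum_{k\in S}\hat f_{ik}^2+7\alpha s .
\]
Reducing coordinates to 1 can only decrease the error, and
$2\hat f_{ik}f_{ik}-\hat f_{ik}^2\ge f_{ik}^2-\alpha^2$. Thus the gain
$g_i=\|x_i\|^2-\|x_i-\hat x_i\|^2$ satisfies
\[
g_i\ge2\ip{x_i}v-\|v\|^2\ge s\sum_{k:\,f_{ik}\ge3\alpha}f_{ik}^2-10\alpha s .
\]
Together with~\eqref{eq:upper}, this gives
$s\sum_ig_i\ge\sum_kF(y_k)-20\alpha Ns^2$. Outside our event, this
inequality fails by at most $2N^2M^2$, which costs at most $\alpha Ns^2$ in
expectation. By~\eqref{eq:replica}, the exposure
$\E\sum_ig_i/(Ns)$ is at least $U-26\alpha\ge U-\epsilon$.

A non-member is independent of $D'$. By the same Chernoff and Hoeffding
bounds, with probability at least $1-\epsilon$ he shares at most $\omega$
items with each $y_k$ and all his scores are below $2\alpha$. \qed

\subsection{Analysis: what sanitizers can achieve}
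\label{sec:converse}

We first show that the bound ``exposure $\ge$ utility'' cannot be improved.

\begin{theorem}\label{thm:sample}
Consider the sanitizer that publishes each pair $(x_i,q_i)$ independently
with probability $\eta$, together with the index $i$. Its utility is
$\eta$. No adversary achieves exposure above $\eta+p+m/s$, even if he knows
his target's index and profile.
\end{theorem}

{\bf Proof.}
The matrix $\E[\Delta\mid O]$ is the contribution to $\Delta$ of the
published people. Different people contribute independent centered terms,
so $U=\eta$.

If person $i$ is not published, the best guess is
$\nu=\E[x_i\mid\aux_i]$, and its expected gain over the zero guess is
$\E\|\nu\|^2$. A given list has likelihood $|x_i|^{-m}$ if its items lie in
$x_i$, and 0 otherwise. Adding an unlisted item to $x_i$ cannot increase
this likelihood, so $\nu_a\le q_{ia}$ for every unlisted $a$. Hence
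$\|\nu\|^2\le m+ps_i$. If person $i$ is published, the expected gain is at
most $s_i$. Averaging with weights $s_i$ gives the bound. \qed

\vspace{1ex}
When $m$ is the least value allowed by Theorem~\ref{thm:fast} or
Theorem~\ref{thm:log}, we have $p+m/s=O(\epsilon)$. The smallest exposure
that a sanitizer of utility $\eta$ can guarantee is then
$\eta\pm O(\epsilon)$. We next show that this changes completely when there
are many people per pair of items.

\begin{theorem}\label{thm:noise}
Suppose that everyone has the same profile $q$, with $p\le1/2$, and put
$v_a=q_a(1-q_a)$. Release $\Delta_{ja}$ plus independent Gaussian noise of
variance $\epsilon Nv_jv_a$, for all $j<a$. This sanitizer has utility at
least $1-\epsilon$. Every adversary, even one who knows all the other
records, has
\[
\E\|\hat x_i-x_i\|^2\ \ge\ \E\|q-x_i\|^2-
\frac{M^2/(4\epsilon N)+m\ln(M+1)}{\ln(1/p)} .
\]
\end{theorem}

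{\bf Proof.}
Since $\E\Delta_{ja}^2=Nv_jv_a$, the noisy matrix has error $\epsilon$. Let
$\xi$ be everything that the adversary sees. Given the other records, the
release is equivalent to the numbers $z_{ij}z_{ia}$ observed in Gaussian
noise, each at signal-to-noise ratio $1/(\epsilon N)$. The list $\aux_i$
has entropy at most $m\ln(M+1)$. Therefore
\[
I(x_i;\xi)\le\binom M2\frac1{2\epsilon N}+m\ln(M+1).
\]
Let $\nu=\E[x_i\mid\xi]$. The coordinates of $x_i$ are independent, so
$I(x_i;\xi)\ge\sum_a\E\,\mathrm{kl}(\nu_a\|q_a)$, where $\mathrm{kl}$ is
binary relative entropy. Ordentlich and Weinberger~\cite{OW} proved that
for $0<r\le1/2$ and $0\le u\le1$,
\[
\mathrm{kl}(u\|r)\ge\frac{\ln((1-r)/r)}{1-2r}\,(u-r)^2,
\]
with coefficient 2 at $r=1/2$. The coefficient is at least $\ln(1/r)$,
because $-\ln(1-r)\le2r\ln2\le2r\ln(1/r)$. Thus
$\E\|\nu-q\|^2\le I(x_i;\xi)/\ln(1/p)$. The best guess is $\nu$, and its
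expected squared error is $\E\|q-x_i\|^2-\E\|\nu-q\|^2$. \qed

\section{Case study: large catalogs}
\label{sec:case}

\head{Where is the threshold?}
For equally popular items, the answer is given by the ratio of the entropy
of the database to the number of entries in its association matrix.

\begin{corollary}\label{cor:uniform}
Fix $0<\gamma<1$ and let $M\to\infty$, with $\ln^4M\le s\le M^{1-\gamma}$
and $M/s\le N\le M^{1/\gamma}$. Let all $q_{ia}=s/M$, and put
\[
\kappa=\frac{Ns\ln(M/s)}{M^2}.
\]
\begin{itemize}
\item If $\kappa\to0$, then for every fixed $\epsilon$ and all large $M$,
an adversary with $O(\ln M)$ known items achieves exposure at least
$U-\epsilon$ against every sanitizer.
\item If $\kappa\to\infty$, some sanitizer has utility $1-o(1)$ and allows
exposure only $o(1)$ whenever $m=o(s)$.
\end{itemize}
\end{corollary}

Here $L=\Theta(\ln(M/s))$ and $\sigma^2L/s=\Theta(\kappa)$, so the first
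claim is Theorem~\ref{thm:log}. For the second, Theorem~\ref{thm:noise}
with $\epsilon=\kappa^{-1/2}$ bounds the exposure by
$p+\kappa^{-1/2}/4+O(m/s)$. \qed

\head{Does a long tail help the publisher?}
When popularity follows Zipf's law, both regimes occur in the same
database. Suppose that everyone buys the item of rank $a$ with probability
$q_a=\min(1/2,c/a)$, where $c=\ln^2N$. Let $M=N^\gamma$ with
$1/2<\gamma\le1$. Define the \emph{head} as the ranks up to $\sqrt{cN}$.
These are the items whose expected number of owners is at least their rank.
Define the \emph{tail} as the ranks above $c\sqrt N$. Summing the harmonic
series shows that the head accounts for a fraction $1/(2\gamma)+o(1)$ of
all purchases, and the tail for a fraction $1-1/(2\gamma)+o(1)$.

\begin{corollary}
Fix $\epsilon$ and let $N\to\infty$.
\begin{itemize}
\item For every sanitizer and every estimate $Y$ of the associations within
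the tail with $\err(Y)\le1$, Algorithm 1A achieves exposure at least
$1-\err(Y)-\epsilon$ on the tail, using $O(\ln N)$ known tail items.
\item The associations within the head can be released with utility at
least $1-\epsilon$, so that an adversary with $O(\ln N)$ known items
removes only a fraction $O(1/\ln N)$ of the squared error of the guess $q$
on the head.
\end{itemize}
\end{corollary}

In the tail, $p\le N^{-1/2}$, $\sigma^2\le1$ and $s=\Theta(\ln^3N)$, so
Theorem~\ref{thm:fast} applies. In the head, Theorem~\ref{thm:noise} limits
the adversary's gain to $O(c/\epsilon+m\ln N)=O(\ln^2N)$, while
$\E\|q-x_i\|^2=\Theta(\ln^3N)$. \qed

\vspace{1ex}
With as many items as people, half of all purchases thus lie in a part of
the catalog where no sanitizer beats sampling. The corollary makes no claim
about associations between a head item and a tail item.

\section{Conclusions}

De-anonymization of sparse data does not depend on the publication of rows.
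In our model, any release that preserves a constant fraction of the
item-to-item associations lets an adversary turn a few known items into the
same fraction of a record. This applies equally to $k$-anonymized tables,
synthetic data and trained recommenders.

Three questions remain open. We do not know the trade-off when the ratio
$\kappa$ of Corollary~\ref{cor:uniform} tends to a positive constant. We do
not know whether $O(L)$ known items suffice in polynomial time throughout
the range of Theorem~\ref{thm:log}. Finally, it would be useful to allow
numerical ratings and dependence within a record that the profile does not
explain. Lemma~\ref{lem:frame} already permits such dependence, since it
uses only independence between people and the moment
bound~\eqref{eq:mgf}.

\appendix
\section{Glossary of terms}

\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\ \hline
$N$, $M$, $K$ & Numbers of people, items and topics\\
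$x_i$, $q_i$, $z_i$ & Record, profile and residual $x_i-q_i$\\
$s_i$, $s$ & Expected record length and its minimum\\
$p$ & Largest probability that a given person has a given item\\
$\sigma^2$ & Largest expected number of owners of a pair of items\\
$\Delta$ & Association matrix\\
$O$, $Y$, $U$ & Release, estimate of $\Delta$, and utility\\
$\aux_i$, $m$ & Known items of person $i$ and their number\\
$W_j$ & Weighted popularity $\sum_is_iq_{ij}$ of item $j$\\
$L$ & $\ln(NMK/\epsilon)$\\
\hline
\end{tabular}

\end{document}
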